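\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\title{The bilateral frontier of top trading cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic, individually rational rules for Shapley--Scarf housing markets with unrestricted strict preferences. Chen, Jiao, Zhang and Zhang showed that top trading cycles (TTC) is the only such rule that is truncation-invariant and pair-efficient. We determine all bilateral axioms that can replace pair-efficiency in their theorem. An axiom is bilateral if it restricts, pair by pair, what two agents receive and whether each prefers the other's endowment or assignment to her own assignment. First, a bilateral axiom that TTC satisfies characterizes TTC if and only if, for every ring of two or more agents, it forbids one of an explicit list of configurations. The condition is the same under upper invariance, truncation-invariance and strategy-proofness. Second, if two agents who both keep their houses never wish to swap, then pair-efficiency along the edges of a graph suffices exactly when every three agents span an edge. Third, the characterization of Ekici and Yenmez by pair rationality remains true with upper invariance in place of strategy-proofness.
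\end{abstract}

\section{Introduction}

In the housing market of Shapley and Scarf (1974), every agent brings one indivisible object, ranks all objects strictly, and leaves with one object. The standard solution is Gale's top trading cycles (TTC) rule. It is individually rational and Pareto efficient, and Roth (1982) showed that it is strategy-proof.

Ma (1994) proved that no other rule has these three properties. One line of later work replaces Pareto efficiency by a requirement on pairs of agents. Fujinaka and Wakayama (2018) use endowments-swapping-proofness, Ekici (2024) uses pair-efficiency, and Ekici and Yenmez (2026a) use pair rationality. Goel and Tamura (2026) identify the preference domains on which Ekici's theorem holds. A second line keeps Pareto efficiency and weakens strategy-proofness (Altunta\c{s} et al., 2023; Coreno and Feng, 2026). Chen et al.\ (2021) join the two lines. Their main theorem characterizes TTC by individual rationality, pair-efficiency and truncation-invariance. The same characterization is known with upper invariance as the incentive axiom; see the account in Klaus (2026).

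We ask how much of pair-efficiency this theorem needs, and what else could take its place. We give a complete answer within the class of \emph{bilateral axioms}. Such an axiom looks at two agents at a time. It sees who they are, what they receive, and whether each prefers the other's endowment or assignment to her own assignment, and it may forbid any collection of such observations. Pair-efficiency and pair rationality are examples. Throughout, rules are deterministic and are defined on all profiles of strict preferences.

Apart from Chen et al.\ (2021), the closest work is Ekici and Yenmez (2026a), together with their study of pair rationality in a model with an exchange graph and vacancies (Ekici and Yenmez, 2026b). They treat particular axioms under strategy-proofness. We treat a whole class of axioms under a weaker incentive requirement. There are three contributions.

First, we classify the bilateral axioms that characterize TTC among individually rational, truncation-invariant rules (Theorem 1). Each ring of agents supports an explicit list of two-agent configurations that never arise under TTC. We show that every individually rational, upper invariant rule other than TTC displays the \emph{entire} list of some ring. Conversely, for each ring we construct an individually rational, strategy-proof rule other than TTC that displays nothing beyond that list and the configurations of TTC. So an axiom that TTC satisfies characterizes it exactly when the axiom meets every list. In particular, truncation-invariance can replace strategy-proofness in every characterization of TTC by individual rationality and a bilateral axiom.

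Second, we weaken pair-efficiency itself (Corollary 1). Call two agents an \emph{idle pair} if both keep their endowments although each prefers the other's. Once idle pairs are excluded, pair-efficiency is needed only on a graph in which every three agents span an edge, and no other graph will do. For example, one may split the agents into two groups and impose it only within groups. To our knowledge this is new even under strategy-proofness.

Third, we show that individual rationality, pair rationality and upper invariance characterize TTC (Corollary 2). This strengthens Corollary 2 of Ekici and Yenmez (2026a). With at least three agents, exactly two minimal bilateral axioms that ignore names characterize TTC (Corollary 3). One is a part of pair-efficiency and the other is a part of pair rationality.

Table 1 places these results among the earlier ones.

\begin{center}
\textbf{Table 1.} Characterizations of TTC among individually rational rules

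\smallskip
\small
\begin{tabular}{p{6.3cm}|p{4.2cm}|p{3.9cm}}
\hline
Requirement on pairs & Strategy-proofness & Truncation-invariance\\
\hline
Pair-efficiency & Ekici (2024) & Chen et al.\ (2021)\\
No idle pair, and pair-efficiency on a graph with an edge in every triple & Corollary 1 & Corollary 1\\
Pair rationality & Ekici and Yenmez (2026a) & Corollary 2\\
All bilateral axioms: exact condition & Theorem 1 & Theorem 1\\
\hline
\end{tabular}
\end{center}

Section 2 sets out the model. Section 3 defines bilateral axioms and constructs the ring rules. Section 4 proves the characterizations. Section 5 treats endowments-swapping-proofness and shows two limits of Theorem 1. Section 6 concludes.

\section{Preliminaries}

\subsection{Model}

The agents are $N=\{1,\dots,n\}$ with $n\ge2$, and the objects are $H=\{h_1,\dots,h_n\}$. Agent $i$ owns $h_i$, her \textbf{endowment}. For $S\subseteq N$ put $H_S=\{h_i:i\in S\}$. Endowments are fixed except in Section 5.1.

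A \textbf{preference} $P_i$ is a strict ranking of $H$, and $R_i$ is its weak version. Two preferences \textbf{agree down to} $h$ if $h$ and all objects above it have the same ranks in both. An \textbf{allocation} is a bijection $\mu:N\to H$, and agent $i$ \textbf{stays} if $\mu_i=h_i$. A \textbf{rule} $\varphi$ selects an allocation $\varphi(P)$ at every profile $P=(P_i)_{i\in N}$.

\subsection{Axioms}

An allocation $\mu$ is \textbf{individually rational} at $P$ if $\mu_i\,R_i\,h_i$ for all $i$. For distinct agents $i$ and $j$:
\begin{itemize}
\item $\mu$ is \textbf{pair-efficient for} $\{i,j\}$ unless $\mu_j\,P_i\,\mu_i$ and $\mu_i\,P_j\,\mu_j$;
\item $\mu$ is \textbf{pair rational for} $\{i,j\}$ unless $h_j\,R_i\,\mu_i$ and $h_i\,R_j\,\mu_j$ with at least one relation strict;
\item $\{i,j\}$ is an \textbf{idle pair} if both agents stay, $h_j\,P_i\,h_i$ and $h_i\,P_j\,h_j$.
\end{itemize}
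An idle pair violates both pair-efficiency and pair rationality. A rule satisfies one of these requirements if its allocation does at every profile. When no pair is named, all pairs are meant.

A rule is \textbf{strategy-proof} if $\varphi_i(P)\,R_i\,\varphi_i(P_i',P_{-i})$ for all $P$, $i$ and $P_i'$. Call $P_i'$ a \textbf{truncation} of $P_i$ at $h$ if each object that $P_i'$ puts above $h$ has equal rank in the two preferences. A rule is \textbf{truncation-invariant} if $\varphi_i(P_i',P_{-i})=\varphi_i(P)$ whenever $P_i'$ is a truncation of $P_i$ at $\varphi_i(P)$. It is \textbf{upper invariant} if this equality holds whenever $P_i'$ and $P_i$ agree down to $\varphi_i(P)$.

Strategy-proofness implies truncation-invariance (Chen et al., 2021, Proposition 1), which implies upper invariance by definition. We use upper invariance only through the following immediate consequence: if $P_i$ and $P_i'$ agree down to $h$, then
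\begin{equation}\label{eq:U}
\varphi_i(P)\,R_i\,h\iff\varphi_i(P_i',P_{-i})\,R_i'\,h .
\end{equation}

\subsection{The top trading cycles rule}

The TTC rule $\tau$ works in steps. At each step, every remaining agent points to the owner of her best remaining object. The agents on cycles receive the objects of those they point to, and leave with them.

A \textbf{cycle} is a nonempty, cyclically ordered set of agents. An allocation \textbf{executes} it if each member receives her successor's endowment. A \textbf{run} at $P$ is a sequence $C_1,\dots,C_t$ of disjoint cycles such that, for each $r$, every member of $C_r$ ranks her successor's endowment first among the objects outside $H_{C_1\cup\dots\cup C_{r-1}}$. The cycles of the algorithm, listed in order of removal, form a run that covers $N$.

\section{New axioms based on bilateral records}

Let $\mu$ be individually rational at $P$, and let $i\ne j$. Put $a=\mu_i$, $b=\mu_j$ and
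\[
E_i=\{h\in\{h_j,b\}:h\,P_i\,a\},\qquad E_j=\{h\in\{h_i,a\}:h\,P_j\,b\}.
\]
The \textbf{record} of $\{i,j\}$ at $(P,\mu)$ is the unordered pair $\{(i,a,E_i),(j,b,E_j)\}$. An individually rational rule $\varphi$ \textbf{displays} a record if the record arises at $(P,\varphi(P))$ for some $P$.

A \textbf{bilateral axiom} is any set $\mathcal F$ of records. An individually rational rule \textbf{satisfies} $\mathcal F$ if it displays no record in $\mathcal F$. Pair-efficiency, pair rationality and the absence of idle pairs are bilateral axioms, whichever pairs they are imposed on. So is any conjunction of them.

A record is a \textbf{conflict} if $E_i$ and $E_j$ are both nonempty, or if one of them is nonempty and one of the two agents receives the other's endowment.

\begin{Proposition}\label{prop:ttc}
The TTC rule displays a record if and only if it is not a conflict. Hence $\tau$ satisfies a bilateral axiom if and only if the axiom is a set of conflicts.
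\end{Proposition}

\begin{proof}
In the algorithm, $h_j$ and $b$ are removed at the step at which $j$ leaves. So $E_i\ne\emptyset$ implies that $j$ leaves at an earlier step than $i$, and symmetrically for $E_j$. If $a=h_j$ or $b=h_i$, the two agents leave at the same step. Thus $\tau$ displays no conflict.

Now take a record that is not a conflict. If $E_i=E_j=\emptyset$, choose any allocation $\mu$ with $\mu_i=a$ and $\mu_j=b$, and let every agent $m$ rank $\mu_m$ first. Otherwise we may assume $E_i\neq\emptyset=E_j$, and then $\{h_i,a\}$ and $\{h_j,b\}$ are disjoint. Define $\mu$ by letting $i$ swap with the owner of $a$ and $j$ with the owner of $b$, while all others stay. (Swapping with oneself means staying.) Let every $m\ne i$ rank $\mu_m$ first, and let $i$ rank the objects of $E_i$ first and $a$ next. In both cases $\tau$ selects $\mu$ and displays the record.
\end{proof}

A \textbf{ring} is a cycle with $k\ge2$ members. When working with a ring $C$, we number its members $1,\dots,k$ in cyclic order and read indices modulo $k$. We write $[m,i]$ for the arc $\{m,m+1,\dots,i\}$.

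A ring $C$ \textbf{supports} a conflict $\{(i,a,E_i),(j,b,E_j)\}$ if $i,j\in C$ and
\[
a\in H_C\setminus\{h_{i+1}\},\quad b\in H_C\setminus\{h_{j+1}\},\quad
E_i=\{h_{i+1}\}\cap\{h_j,b\},\quad E_j=\{h_{j+1}\}\cap\{h_i,a\}.
\]
This is the record that arises when, within $H_C$, each of the two agents ranks her successor's endowment first and receives her second choice. Given $C$, we abbreviate it as $\langle i{:}\,a,\ j{:}\,b\rangle$.

\begin{Proposition}\label{prop:list}
The conflicts supported by a ring $C$ are the following, where $i,j,m\in C$, $j\ne i$ and $m\notin\{i,i+1\}$:
\[
\begin{array}{rlcrl}
\mathrm{(I)}&\langle i{:}\,h_{j+1},\ j{:}\,h_{i+1}\rangle,&\quad&
\mathrm{(II)}&\langle i{:}\,h_m,\ i+1{:}\,h_i\rangle,\\[2pt]
\mathrm{(III)}&\langle i{:}\,h_m,\ m{:}\,h_{i+1}\rangle,&&
\mathrm{(IV)}&\langle i{:}\,h_m,\ i-1{:}\,h_{i+1}\rangle.
\end{array}
\]
A ring of two agents supports only the record in which they are an idle pair. A longer ring supports no idle pair.
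\end{Proposition}

\begin{proof}
In (I) and (IV) both sets $E$ are nonempty. In (II) and (III), $E_i\neq\emptyset$ and one agent receives the other's endowment. So all four are supported conflicts.

Conversely, let $\langle i{:}\,a,\ j{:}\,b\rangle$ be a supported conflict with $E_i\ne\emptyset$. Then $b=h_{i+1}$ or $j=i+1$. If $k=2$, then $a=h_i$ and $b=h_j$. This is type (I), and it is an idle pair. Let $k\ge3$.

Suppose $E_j\neq\emptyset$, so that $a=h_{j+1}$ or $i=j+1$. We cannot have both $j=i+1$ and $i=j+1$, which also excludes an idle pair. By symmetry we may therefore assume $b=h_{i+1}$. If $a=h_{j+1}$, the type is (I). If not, then $j=i-1$ and $a\ne h_i$, so the type is (IV).

Suppose $E_j=\emptyset$, so that $b=h_i$ or $a=h_j$. If $b=h_i$, then $j=i+1$ and the type is (II). If $a=h_j$, then $j\neq i+1$, so $b=h_{i+1}$ and the type is (III).
\end{proof}

The next rule departs from TTC on a single ring. Like the rule that Goel and Tamura (2026) build on restricted domains, it uses a reachability condition to decide when an agent receives her second choice.

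\begin{Example}[The ring rule $\theta^C$]
Let $C$ be a ring. Let $D_C$ be the set of profiles at which every agent outside $C$ ranks her endowment first and every $i\in C$ ranks $h_{i+1}$ first within $H_C$. Outside $D_C$, put $\theta^C=\tau$.

At $P\in D_C$, define $g:C\to C$ by letting $h_{g(i)+1}$ be $i$'s second choice within $H_C$. Let $Z$ be the set of members that can be reached from every member by iterating $g$. Thus $Z$ is the cycle of $g$ if $g$ has exactly one cycle, and is empty otherwise. Put
\[
\theta^C_i(P)=\begin{cases}h_{g(i)+1}&\text{if } i\in Z,\\ h_{i+1}&\text{if } i\in C\setminus Z,\\ h_i&\text{if } i\notin C.\end{cases}
\]
This is an allocation because $g$ permutes $Z$.
\end{Example}

\begin{Proposition}\label{prop:ring}
The rule $\theta^C$ is individually rational and strategy-proof, and it differs from $\tau$. Every conflict that it displays is supported by $C$.
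\end{Proposition}

\begin{proof}
On $D_C$, a member's second choice within $H_C$ is at least as good as her endowment. So $\theta^C$ is individually rational. If every member's second choice is her endowment, then $g(i)=i-1$ and $Z=C$. All agents then stay, whereas $\tau$ executes $C$.

For strategy-proofness, consider first an agent outside $C$. On $D_C$ she receives her first choice. From a profile outside $D_C$, a misreport gives her either a TTC assignment or her endowment. Neither improves on her truthful TTC assignment.

Now let $i\in C$. If the other reports violate the conditions defining $D_C$, she faces $\tau$ whatever she reports. Suppose they meet those conditions. Then no report gives her an object outside $H_C$. A report whose best object in $H_C$ is $h_m\ne h_{i+1}$ gives her $h_m$, since $\tau$ executes the cycle $[m,i]$. She can therefore gain only if the true profile is in $D_C$, she belongs to $Z$, and some misreport within $D_C$ removes her from $Z$. But whether $i\in Z$ does not depend on $g(i)$, because a path does not use $g(i)$ before it first reaches $i$. So she cannot gain.

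By Proposition \ref{prop:ttc}, conflicts arise only on $D_C$. There an agent outside $C$ stays and has her first choice, so she is in no conflict. Take a conflict between $i,j\in C$ with $E_i\ne\emptyset$. Then $i\in Z$ and $h_{i+1}\in\{h_j,b\}$. Suppose $j\notin Z$. Then $k\ge3$, since $Z=C$ when $k=2$. Also $b=h_{j+1}$ and $E_j=\emptyset$. Hence $j=i+1$, $a\neq h_j$ and $b\ne h_i$, so the record is not a conflict after all. Thus both agents receive their second choices within $H_C$, and $C$ supports the conflict.
\end{proof}

\section{New characterizations}

By Proposition \ref{prop:ring}, a bilateral axiom can single out TTC only if it forbids a conflict on every ring. Our main result is that nothing more is needed, even under upper invariance.

\begin{Theorem}\label{thm:main}
Let $\mathcal F$ be a bilateral axiom that $\tau$ satisfies. The following are equivalent.
\begin{enumerate}
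\item[(a)] $\tau$ is the only individually rational, upper invariant rule satisfying $\mathcal F$.
\item[(b)] $\tau$ is the only individually rational, truncation-invariant rule satisfying $\mathcal F$.
\item[(c)] $\tau$ is the only individually rational, strategy-proof rule satisfying $\mathcal F$.
\item[(d)] Every ring supports a conflict in $\mathcal F$.
\end{enumerate}
\end{Theorem}

Pair-efficiency forbids every conflict of type (I), so Theorem 1 of Chen et al.\ (2021) is a special case.

The idea of the proof is as follows. A rule other than TTC leaves some ring unexecuted at a profile where each member ranks her own endowment just below her successor's. This step is standard and goes back to Ma (1994). Ekici (2024) takes a smallest unexecuted cycle, and uses strategy-proofness to compare it with a shorter one in which an agent changes her first choice. Upper invariance says nothing about such a change. We instead let the agent keep her first choice and list a second one below it, and we count the two as a single object in the shorter ring. On a shortest ring in this wider sense, we can compute enough of the rule to find every supported conflict.

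\begin{proof}
Since $\tau$ is individually rational and strategy-proof, (a) implies (b) and (b) implies (c). If a ring $C$ supports no conflict in $\mathcal F$, then $\theta^C$ satisfies $\mathcal F$ by Proposition \ref{prop:ring}. So (c) implies (d). To obtain (a) from (d), we prove the following.
\begin{quote}
$(*)$ If $\varphi\ne\tau$ is individually rational and upper invariant, then there is a ring $C$ such that $\varphi$ displays every conflict supported by $C$.
\end{quote}

Fix such a rule $\varphi$. Let $C$ be a ring. Let $P^\circ$ be a profile at which every $i\in C$ ranks $h_{i+1}$ first within $H_C$, and ranks $h_i$ immediately after $h_{i+1}$ in her full ranking. A profile $P$ is a \textbf{variant} of $(C,P^\circ)$ if
\begin{itemize}
\item $P_m=P_m^\circ$ for each $m\notin C$, and
\item for each $i\in C$, $P_i$ agrees with $P_i^\circ$ down to $h_{i+1}$ and ranks only objects of $H_C$ between $h_{i+1}$ and $h_i$.
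\end{itemize}
At a variant $P$, a member $i$ is \textbf{served} if $\varphi_i(P)\,R_i\,h_{i+1}$. Her \textbf{nominal object} is $h_{i+1}$ if she is served, and $\varphi_i(P)$ otherwise. By individual rationality it lies in $H_C$. We call $(C,P^\circ)$ a \textbf{deadlock} if
\begin{enumerate}
\item[(D1)] no member is served at $P^\circ$, and
\item[(D2)] at every variant, distinct members have distinct nominal objects.
\end{enumerate}

\begin{Lemma}\label{lem:exists}
There is a deadlock.
\end{Lemma}

\begin{proof}
Since $\varphi\ne\tau$, some profile $P$ has a run $C_1,\dots,C_t$ whose last cycle $\varphi(P)$ does not execute. Choose the profile and the run so that the run has as few agents as possible. Put $S=C_1\cup\dots\cup C_{t-1}$ and $C=C_t$.

By minimality, $\varphi$ executes $C_1,\dots,C_{t-1}$ at every profile at which they form a run. So at every profile with the run $C_1,\dots,C_t$, the objects of $H_S$ go to $S$, and no $i\in C$ receives an object that she prefers to $h_{i+1}$. Individual rationality then gives $|C|\ge2$.

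Among the profiles with this run at which $C$ is not executed, choose $P^\circ$ to maximize the number of members $i$ who rank $h_i$ immediately after $h_{i+1}$. Let $i$ be a member who does not receive $h_{i+1}$. If she did not rank $h_i$ immediately after $h_{i+1}$, we could move it there. By \eqref{eq:U} she would still miss $h_{i+1}$, contrary to the choice of $P^\circ$. So she does rank it there, and by individual rationality she stays. Then $i-1$ does not receive $h_i$, and the argument repeats around the ring.

Thus $P^\circ$ has the required form and (D1) holds. Every variant has the run $C_1,\dots,C_t$, so nominal objects equal actual assignments. This gives (D2).
\end{proof}

From now on, $(C,P^\circ)$ is a deadlock with $k=|C|$ as small as possible. Call a member $i$ \textbf{tight} at a variant $P$ if $P_i=P_i^\circ$. Her nominal object is then $h_{i+1}$ or $h_i$. The following facts hold at variants, the first by \eqref{eq:U} and the others by (D2).
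\begin{enumerate}
\item[(F1)] Whether $i$ is served does not depend on her own preference.
\item[(F2)] If $i$ is tight and $h_i$ is another member's nominal object, then $i$ is served.
\item[(F3)] If $i$ is tight and $h_{i+1}$ is another member's nominal object, then $i$ stays.
\end{enumerate}
Along an arc of tight members, (F2) can be applied repeatedly going forward, and (F3) going backward.

For $m\in C\setminus\{i+1\}$, let $P[i{:}\,h_m]$ be the variant obtained from $P^\circ$ by moving $h_m$ to just below $h_{i+1}$ in $i$'s ranking. For $m=i$ nothing changes. Several entries in the brackets denote such changes by several members. If $i$ makes this change and is not served, she receives $h_m$ or $h_i$.

\begin{Lemma}\label{lem:short}
Let $i\ne j$ be members, and let $P$ be either $P[i{:}\,h_{j+1}]$ or $P[i{:}\,h_{j+1},\ j{:}\,h_{i+1}]$. If $i$ is not served at $P$, then $\varphi_i(P)=h_{j+1}$.
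\end{Lemma}

\begin{proof}
Suppose not. Then $j+1\ne i$ and $i$ stays. Make the arc $A=[j+1,i]$ into a ring by taking $j+1$ as the successor of $i$. Indices still refer to $C$. We have $2\le|A|<k$, and we show that $(A,P)$ is a deadlock.

At $P$, every member of $A$ ranks the endowment of her successor in $A$ first within $H_A$, and her own endowment immediately after it. By (F3), applied to $i-1,\dots,j+1$, all members of $A$ stay. So (D1) holds.

Let $Q$ be a variant of $(A,P)$. It is also a variant of $(C,P^\circ)$. Each member of $A$ has the same nominal object at $Q$ for the two rings, with one exception: if $i$'s nominal object for $C$ is $h_{i+1}$, then her nominal object for $A$ is $h_{j+1}$. Outside this case, (D2) for $A$ follows from (D2) for $C$.

In the exceptional case, consider nominal objects for $C$. By (F2), all members strictly between $i$ and $j$ are served. So $h_{i+1}$ and $h_j$ are nominal objects of members other than $j$. The nominal object of $j$ lies in $\{h_{j+1},h_{i+1},h_j\}$, so it is $h_{j+1}$. As $j\notin A$, no member of $A$ has the nominal object $h_{j+1}$ for $C$. Giving it to $i$ therefore keeps the nominal objects in $A$ distinct.

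Hence $(A,P)$ is a deadlock, which contradicts the minimality of $k$.
\end{proof}

By (D1) and (F1), agent $i$ is not served at $P[i{:}\,h_m]$. By Lemma \ref{lem:short} with $j=m-1$, she receives $h_m$. Then (F2) and (F3) show that
\begin{equation}\label{eq:single}
\text{the members served at } P[i{:}\,h_m] \text{ are exactly those in } [m,i]\setminus\{i\}.
\end{equation}

The next lemma changes three preferences. For $k=3$, each member then ranks her successor's endowment first and her predecessor's second within $H_C$. Ekici and Yenmez (2026a) use such profiles on odd cycles.

\begin{Lemma}\label{lem:three}
Suppose that $\varphi$ never leaves an idle pair. Let $3\le m\le r\le k$. At the profile $P[1{:}\,h_m,\ 2{:}\,h_1,\ r{:}\,h_2]$, agents $1$, $2$ and $r$ receive $h_m$, $h_1$ and $h_2$, respectively.
\end{Lemma}

\begin{proof}
We first show that when two of the three agents make their changes, the third is not served. In each case, \eqref{eq:single} and (F1) tell us which of the two is served.

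\emph{At $P[1{:}\,h_m,\ 2{:}\,h_1]$,} agent $1$ is served and agent $2$ is not. So $h_2$ is the nominal object of $1$, and $2$ receives $h_1$. By (F3), applied to $k,\dots,3$, agent $r$ is not served.

\emph{At $P[2{:}\,h_1,\ r{:}\,h_2]$,} agent $2$ is served and agent $r$ is not. By (F2), all of $2,\dots,r-1$ are served. So $h_r$ is the nominal object of $r-1$, and $r$ receives $h_2$. Hence agent $1$ is not served.

\emph{At $P[1{:}\,h_m,\ r{:}\,h_2]$,} agent $r$ is served and agent $1$ is not. By (F2), all of $r,\dots,k$ are served. So $h_1$ is the nominal object of $k$, and $1$ receives $h_m$. By (F3), applied to $m-1,\dots,2$, agent $2$ is not served.

Now let all three make their changes. By (F1), none of them is served. If agent $1$ stayed, agent $2$ would stay too, and they would be an idle pair. So $1$ receives $h_m$. Then $h_r$ is the nominal object of $1$ if $m=r$, and of $r-1$ by (F2) if $m<r$. Hence $r$ receives $h_2$, and so $2$ receives $h_1$.
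\end{proof}

We can now prove $(*)$. If $\varphi$ leaves an idle pair at some profile, the ring of those two agents satisfies $(*)$ by Proposition \ref{prop:list}. Suppose it never does. We show that $\varphi$ displays all four types of conflict on $C$.

Let $i\ne j$ be members and let $P=P[i{:}\,h_{j+1},\ j{:}\,h_{i+1}]$. By \eqref{eq:single}, $i$ is not served at $P[j{:}\,h_{i+1}]$. By (F1) she is not served at $P$, and by Lemma \ref{lem:short} she receives $h_{j+1}$. Symmetrically, $j$ receives $h_{i+1}$. Both receive their second choices within $H_C$, so their record is the conflict of type (I).

For the other types, rotate the numbering so that $i=1$, and let $3\le m\le k$. In Lemma \ref{lem:three}, all three agents receive their second choices within $H_C$. With $r=m$, the pair $\{1,2\}$ has the record of type (II) and the pair $\{1,m\}$ has the record of type (III). With $r=k$, the pair $\{1,k\}$ has the record of type (IV). This proves $(*)$ and the theorem.
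\end{proof}

We say that a bilateral axiom \textbf{characterizes TTC} if $\tau$ satisfies it and the equivalent statements (a)--(c) hold. In the next two corollaries, $G$ is a graph on $N$. It specifies the pairs on which a requirement is imposed. All allocations remain feasible.

\begin{Corollary}\label{cor:eff}
The absence of idle pairs, together with pair-efficiency for the edges of $G$, characterizes TTC if and only if every set of three agents contains an edge of $G$.
\end{Corollary}

\begin{proof}
Each ring of two agents supports an idle pair. If every triple contains an edge, then every longer ring contains an edge $\{i,j\}$, and its conflict of type (I) violates pair-efficiency for $\{i,j\}$. If some triple contains no edge, a ring on that triple supports no forbidden record, since it supports no idle pair.
\end{proof}

For example, let $n\ge4$, split the agents into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $G$ join agents of the same group. The resulting axiom is much weaker than pair-efficiency. Suppose that each group trades along one cycle, and that each agent ranks the other group's objects first and her assignment next. This allocation is individually rational and meets the axiom. Yet $\lfloor n^2/4\rfloor$ pairs, more than half of all pairs, would gain by swapping assignments.

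\begin{Corollary}\label{cor:rat}
A rule is individually rational, pair rational and upper invariant if and only if it is $\tau$. More generally, the absence of idle pairs, together with pair rationality for the edges of $G$, characterizes TTC if and only if the complement of $G$ is a forest.
\end{Corollary}

\begin{proof}
If the complement is a forest, every ring with $k\ge3$ has two consecutive members $i$ and $i+1$ joined in $G$. A conflict of type (II) violates pair rationality for them. Each ring of two agents supports an idle pair.

If the complement contains a cycle, view it as a ring $C$ with $k\geq3$. A record that violates pair rationality for $\{i,j\}$ has $h_j\in E_i$ or $h_i\in E_j$. If $C$ supports it, then $i$ and $j$ are consecutive, so they are not joined in $G$. Thus $C$ supports no forbidden record.

The first statement is the case of the complete graph.
\end{proof}

A bilateral axiom is \textbf{name-free} if it is unchanged whenever the agents are renamed together with their endowments. Consider a record in which $i$ receives a third agent's endowment $c$ and prefers $h_j$ to it, while $j$ prefers $c$ to her own assignment. Call it a \textbf{missed swap} if $j$ stays and prefers $h_j$ to $h_i$. Call it a \textbf{one-way trade} if $j$ receives $h_i$. A missed swap violates pair-efficiency, and a one-way trade violates pair rationality.

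\begin{Corollary}\label{cor:free}
Let $n\ge3$. A name-free bilateral axiom that $\tau$ satisfies characterizes TTC if and only if it forbids all idle pairs and, in addition, all missed swaps or all one-way trades. Hence exactly two such axioms are minimal under inclusion.
\end{Corollary}

\begin{proof}
Any two idle-pair records differ only by renaming, and the same holds for missed swaps and for one-way trades. A ring of two agents supports only an idle pair. Every longer ring supports the missed swap $\langle i{:}\,h_{i+2},\ i+1{:}\,h_{i+1}\rangle$ and the one-way trade $\langle i{:}\,h_{i+2},\ i+1{:}\,h_i\rangle$. For $k=3$, every conflict of type (I) is a missed swap, and every conflict of types (II)--(IV) is a one-way trade. Now apply Theorem \ref{thm:main}.
\end{proof}

That it suffices to forbid idle pairs and missed swaps can also be read off the proof of Chen et al.\ (2021), which builds on Ekici and Sethuraman (2024). Corollary \ref{cor:free} adds the second minimal axiom and shows that there is no third.

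\medskip
\noindent\textbf{Independence of axioms.} Let $n\ge3$ and consider a characterization given by Corollary \ref{cor:eff}. A serial dictatorship fails only individual rationality. The rule under which everyone always stays fails only the bilateral axiom. The rule in Example \ref{ex:tp} below fails only the incentive axiom.

\section{Discussions}

\subsection{On Fujinaka and Wakayama's characterization}

In this subsection a rule is defined for every assignment of endowments to agents, and individual rationality and upper invariance are required for each of them. A rule is \emph{endowments-swapping-proof} if no two agents can both strictly gain by exchanging endowments before the rule is applied. Chen et al.\ (2021, Theorem 2), refining Fujinaka and Wakayama (2018), characterize TTC by this axiom, individual rationality and truncation-invariance.

This axiom compares two markets, so Theorem \ref{thm:main} does not cover it. However, it and pair-efficiency have a common weakening that still suffices. Say that two agents have a \textbf{double gain} in a market if both strictly gain from swapping their assignments, and both also strictly gain from swapping their endowments. The next result contains both theorems of Chen et al.\ (2021).

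\begin{Proposition}
With variable endowments, $\tau$ is the only individually rational, upper invariant rule under which no pair ever has a double gain.
\end{Proposition}

\begin{proof}
Since $\tau$ is pair-efficient, it admits no double gain. Let $\varphi\ne\tau$ be individually rational and upper invariant. Follow the proof of Lemma \ref{lem:exists}, but minimize the number of agents in the run over all endowments as well as all profiles. This gives a run $C_1,\dots,C_t$ and a deadlock $(C,P^\circ)$ with $C=C_t$. Name the objects so that $i$ owns $h_i$.

As in Ekici and Sethuraman (2024), let agent $1$ insert $h_3,\dots,h_k$, in this order, between $h_2$ and $h_1$. By \eqref{eq:U} she is not served. So she receives $h_{m+1}$ for some $m\in\{2,\dots,k\}$, and agent $m$ stays. Agents $1$ and $m$ both gain from swapping assignments.

If they swap endowments instead, $C$ splits into the cycles $(1,\dots,m-1)$ and $(m,\dots,k)$. Each of these, placed after $C_1,\dots,C_{t-1}$, forms a run with fewer agents. By minimality, $\varphi$ executes both. Agent $1$ then receives $h_2$ and agent $m$ receives $h_{m+1}$, so both gain again.
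\end{proof}

\subsection{On Ekici and Yenmez's characterization}

The main theorem of Ekici and Yenmez (2026a) characterizes TTC by strategy-proofness and three requirements:
\begin{itemize}
\item an agent who ranks her endowment first keeps it;
\item two agents who rank each other's endowments first swap;
\item if $i$ ranks $h_j$ second and $j\ne i$ ranks $h_i$ first, then they swap or $i$ receives her first choice.
\end{itemize}
These requirements refer to ranks in the full preference, which records do not contain. Here truncation-invariance cannot replace strategy-proofness. So the equivalence of (b) and (c) in Theorem \ref{thm:main} does not extend to axioms that refer to ranks.

\begin{Example}
Let $n\ge3$. Let $D$ be the set of profiles at which agents $1$ and $2$ rank $h_3$ first and all other agents rank their endowments first. Let everyone stay on $D$, and use $\tau$ elsewhere. This rule is individually rational. It differs from $\tau$ at profiles in $D$ where $1$ and $2$ prefer each other's endowments to their own. It meets the three requirements, because on $D$ the only endowment ranked first by another agent is $h_3$, whose owner receives her first choice.

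To check truncation-invariance, let $i$ truncate at her assignment $y$. If her first choice is unchanged, both profiles lie in $D$ or both lie outside it, and she still receives $y$. Otherwise she now ranks $y$ first. If $y=h_i$, she receives it by individual rationality. If $y\neq h_i$, the original profile is outside $D$. So is the new one, since otherwise $y=h_3$ although agent $3$ ranks $h_3$ first. Hence she again receives $y$.
\end{Example}

\subsection{On truncation-proofness}

Chen et al.\ (2021) call a rule truncation-proof if no agent gains from a truncation at her assignment. The truncation-proofness of Coreno and Feng (2026) and the drop strategy-proofness of Altunta\c{s} et al.\ (2023) concern reports that move other agents' objects to the bottom of the ranking. For $n\ge3$, none of these three axioms singles out TTC together with individual rationality and a bilateral axiom, however strong.

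\begin{Example}\label{ex:tp}
Let $D$ be the set of profiles at which each member $i$ of the ring $(1,2,3)$ ranks $h_{i+1}$ first and $h_i$ second, and all other agents rank their endowments first. Let everyone stay on $D$, and use $\tau$ elsewhere. This rule is individually rational and differs from $\tau$. On $D$ there is no idle pair, so the rule displays no conflict. It therefore satisfies every bilateral axiom that $\tau$ does.

A misreport that leads into $D$ yields the agent's endowment, and $\tau$ is strategy-proof. So a profitable misreport must start in $D$ and give some ring member $i$ the object $h_{i+1}$. Such a report must rank both $h_{i+1}$ and some other object above $h_i$. None of the three kinds of report does so.
\end{Example}

\section{Conclusions}

For deterministic, individually rational rules on the unrestricted strict domain, one condition on rings describes all bilateral axioms that characterize TTC. The condition does not change when strategy-proofness is weakened to truncation-invariance or upper invariance. It shows how far pair-efficiency can be relaxed, among bilateral axioms, in the theorem of Chen et al.\ (2021). It also yields the characterizations by pair-efficiency and by pair rationality from a single argument.

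Our proof changes at most three preferences on a shortest deadlock, which is enough to find every two-agent conflict that the ring supports. We do not know whether the ring rules are also the only obstructions for axioms that look at three or more agents at a time.

\end{document}
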